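\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\J}{\mathcal J}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Hard Limit on Network-Wide Risk in Time-Delay\\ Consensus with Time-Varying Signed Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a time-invariant first-order consensus network with uniform delay $\tau$ and noise amplitude $b$, the steady-state variance per disagreement mode is at least $1.5319\ldots\,b^2\tau$. This puts a hard limit on the risk of large fluctuations. We determine the limit when the feedback gains are arbitrary deterministic real functions of time. The constant drops to a number $\gamma_*\in[1.32,1.35)$, which is the value of an extremal problem for conformal maps. No gain schedule, directed or undirected, does better on average over agents and over long times. A complete graph with one periodic gain, allowed to change sign, comes arbitrarily close at all times. With nonnegative gains the time-invariant limit is also broken in time average, but the exact constant for that subclass is left open.
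\end{abstract}

\section{Introduction}
Agents that seek agreement using old measurements cannot suppress noise at will. Weak feedback lets disturbances accumulate, and strong feedback overcorrects. Somarakis, Ghaedsharaf and Motee \cite{SGM} turned this conflict into a hard limit on value-at-risk. In terms of variance, every unit disagreement observable costs at least $\gamma_0b^2\tau$, where
\begin{equation}\label{g0}
\gamma_0=\min_{0<r<\pi/2}\ \frac{\cos r}{2r(1-\sin r)}=1.5319\ldots
\end{equation}
Their limit covers every connected undirected graph, provided that the graph is frozen in time. Links of multi-agent systems are often switched \cite{OM}, and a schedule of gains asks nothing of the agents except a common clock. We therefore ask how much of \eqref{g0} is due to the delay and how much to freezing the gains.

The variance formula behind \eqref{g0} goes back to \cite{KM}. For networks, its minimum appears in \cite{HSK} and in \cite[Theorem 4.1]{GSSM}. Later work treats directed graphs \cite{DGM}, delays that grow with the number of links \cite{BJS}, and limits on cascading risk \cite{LPSM}. The gains are constant in all of these papers. On the other hand, periodic gains are known to help with stabilization. This is the subject of Brockett's problem \cite{Br,MA} and of act-and-wait control \cite{In}, whose response to noise is studied in \cite{WK}. Fast modulation of the delay itself is known to emulate a distributed delay \cite{GJUS}. To our knowledge, the least variance achievable by modulating the gain has not been determined, even for a single delayed integrator.

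We solve this problem for real-valued gains and any number of agents. First we show that directed or negative links alone cannot beat \eqref{g0} on average over the agents, while nonnegative pulses can beat it in time average. We then introduce a constant $\gamma_*$ through an extremal problem for analytic functions (Theorem \ref{t1}). We prove that it bounds the time-averaged, network-wide squared risk of every schedule, with an explicit finite-horizon error (Theorem \ref{t2}). Finally, we construct periodic signed gains that approach the bound at every instant (Theorem \ref{t3}). All proofs are collected in the Appendix.

\section{Preliminaries}
We write $\mathbf 1_n$ for the vector of ones, $M_n=I_n-\frac1n\mathbf 1_n\mathbf 1_n^T$ for the centering matrix, and $\|\cdot\|$ for the Euclidean and Frobenius norms.

\smallskip\noindent{\it Risk:} For $\varepsilon\in(0,1)$ let $\mathcal R_\varepsilon(|y|)=\inf\{\delta~|~\mathbb P(|y|>\delta)<\varepsilon\}$. If $y\sim\mathcal N(0,\sigma^2)$, then
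\[
\mathcal R_\varepsilon(|y|)=\sqrt2\,S_\varepsilon\,\sigma,\qquad S_\varepsilon=\mathrm{erf}^{-1}(1-\varepsilon).
\]

\noindent{\it Function Theory:} The open unit disc is $\D$, and $\langle\cdot\rangle$ is the mean over the unit circle. Bounded analytic functions on $\D$ are evaluated on the circle by radial limits. We use the basic facts on subharmonic functions \cite{Ra}, among them the maximum principle, gluing, Poisson modification, and removability of isolated points for continuous functions.

\smallskip\noindent{\it Delay Equations:} A fundamental solution vanishes before its initial time and equals the identity at that time. For a retarded equation with constant coefficients and finitely many delays, it decays exponentially if no characteristic root has $\re s\ge0$ \cite{HL}.

\section{Problem Statement}
Fix $n\ge2$ and $b,\tau>0$. Agent $i$ applies the feedback $\sum_jk_{ij}(t)\big(x_j(t-\tau)-x_i(t-\tau)\big)$, so that
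\begin{equation}\label{net}
d\mathbf x_t=-L(t)\,\mathbf x_{t-\tau}\,dt+b\,d\mathbf w_t,\qquad \mathbf y_t=M_n\mathbf x_t,
\end{equation}
where $\mathbf w$ is a standard Brownian motion in $\R^n$.

\begin{defn}
A schedule is a deterministic, locally integrable function $L:[0,\infty)\to\R^{n\times n}$ with $L(t)\mathbf 1_n=0$. It is stabilizing if $\mathbf y_t$ decays exponentially, for every initial function, when the noise is removed.
\end{defn}

Thus the gains $k_{ij}(t)$ may be asymmetric, negative and arbitrarily large. We evaluate risk with zero initial function. Another deterministic initial function only adds a mean to the observables, which cannot lower their risk.

Let $\Sigma_t$ be the covariance of $\mathbf y_t$. We measure the network-wide risk by
\begin{equation}\label{J}
\J(t)=\frac{\sum_{i=1}^n\mathcal R_\varepsilon(|y_i(t)|)^2}{2S_\varepsilon^2\,b^2\tau\,(n-1)}=\frac{\Tr\Sigma_t}{b^2\tau\,(n-1)},
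\qquad
\overline\J(T)=\frac1T\int_0^T\J(t)\,dt .
\end{equation}
The hard limit of \cite{SGM} gives $\lim_{t\to\infty}\J(t)\ge\gamma_0$ for constant, symmetric, nonnegative gains, with equality for a suitably weighted complete graph. Since the noise of the last $\tau$ time units is never corrected, every schedule has $\J(t)\ge1$ for $t\ge\tau$. Our objective is to locate the true limit between $1$ and $\gamma_0$.

\section{Time-Invariant and Pulsed Couplings}
Symmetry and positivity of the gains are not responsible for the constant $\gamma_0$.

\begin{prop}\label{p1}
Every constant schedule satisfies $\lim_{t\to\infty}\J(t)\ge\gamma_0$, where the limit may be infinite.
\end{prop}

Time invariance, in contrast, matters even for ordinary undirected graphs.

\begin{prop}\label{p2}
For every $\gamma>29/20$ there is a stabilizing periodic schedule $L(t)=a(t)M_n$ with $a(t)\ge0$ such that $\limsup_{T\to\infty}\overline\J(T)\le\gamma$.
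\end{prop}

This schedule switches all links on briefly, about twice per delay. Each pulse reads a state that has just been corrected by an earlier pulse.

\section{An Extremal Problem for Conformal Maps}
Let $u(z)$ be the logarithmic mean of $|1+z|^2$ and $|z|^2$, that is,
\begin{equation}\label{u}
u(z)=\int_0^1|z|^{2\theta}|1+z|^{2-2\theta}\,d\theta=\frac{|1+z|^2-|z|^2}{\log|1+z|^2-\log|z|^2}.
\end{equation}
The integral is a continuous function on $\C$. We define
\begin{equation}\label{gs}
\gamma_*=\inf\Big\{\langle u\circ F\rangle~\Big|~F\text{ bounded and analytic on }\D,\ F(0)=0,\ F'(0)=1\Big\}.
\end{equation}

\begin{thm}\label{t1}
We have $1.32\le\gamma_*<1.35$. Moreover:
\begin{itemize}
\item[(i)] The infimum \eqref{gs} is attained by a conformal map $F_*$ with real Taylor coefficients, whose image lies in $\{|z|<2\}\setminus(-\infty,-1]$.
\item[(ii)] There are $\lambda_*\in(0,5/2)$ and a continuous subharmonic function $v$ on $\C$ with $v(0)=\gamma_*$ and
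\[
u(z)\ge v(z)+\lambda_*\log|z|\qquad\text{for all }z\in\C .
\]
\end{itemize}
\end{thm}

The two parts serve opposite purposes. Part (ii) is a certificate that will be applied to the eigenvalues of a matrix built from an arbitrary schedule. Part (i) makes $\log\big(\zeta(1+F_*(\zeta))/F_*(\zeta)\big)$ analytic in $\D$. Its Taylor coefficients are the gains of an ideal controller with delays $\tau,2\tau,3\tau,\dots$, which a schedule will imitate. The main difficulty is to show that the extremal domain neither contains nor surrounds the point $-1$.

\section{Fundamental Limits}
\begin{thm}\label{t2}
For every schedule and every $T\ge3\tau$, network \eqref{net} satisfies
\[
\overline\J(T)\ \ge\ \gamma_*-\frac{\tau}{T}\Big(4+\frac52\log\frac{2nT}{\tau}\Big).
\]
In particular, $\liminf_{T\to\infty}\overline\J(T)\ge\gamma_*$.
\end{thm}

No stability, periodicity or bound on the gains is assumed. The next result shows that the constant is sharp, and that nothing is lost if the time average is replaced by the worst instant.

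\begin{thm}\label{t3}
For every $\gamma>\gamma_*$ there is a bounded periodic function $a(t)$, allowed to change sign, such that $L(t)=a(t)M_n$ is stabilizing and
\[
\Sigma_t\preceq\gamma\,b^2\tau M_n\qquad\text{for all }t\ge0
\]
in the positive semidefinite order. The function $a$ does not depend on $n$ or $b$.
\end{thm}

\begin{cor}\label{c1}
Suppose that the output matrix $C=[\mathbf c_1,\dots,\mathbf c_q]^T$ has rows of equal norm and that $C^TC$ is a multiple of $M_n$. Then
\[
\inf_{L(\cdot)}\ \limsup_{t\to\infty}\ \max_{1\le i\le q}\mathcal R_\varepsilon\big(|\mathbf c_i^T\mathbf x_t|\big)=\|\mathbf c_1\|\,b\,S_\varepsilon\sqrt{2\gamma_*\tau},
\]
where the infimum is over all schedules. Over constant schedules, the same formula holds with $\gamma_0$ in place of $\gamma_*$.
\end{cor}

The corollary covers the deviations of all agents from the average, and also the family of all pairwise deviations. Scheduling removes more than a third of the gap between $\gamma_0$ and the floor $1$, and no schedule removes the rest. A gap persists even if the designer protects one observable and ignores all others.

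\begin{prop}\label{p3}
For every schedule and every $\mathbf c\perp\mathbf 1_n$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\mathbf c^T\Sigma_t\mathbf c\,dt\ \ge\ \frac54\,b^2\tau\|\mathbf c\|^2 .
\]
\end{prop}

\section{Discussion}
The proportionality of risk to $\sqrt\tau$ found in \cite{SGM} survives every schedule, but its constant belongs to time-invariant design. Several points remain open. The gains of Theorem \ref{t3} are fast, large and signed, so that theorem identifies a limit rather than a practical protocol. For symmetric nonnegative gains, we know only that the best long-run time average lies in $[\gamma_*,29/20]$. We do not claim that the constant $5/4$ for one observable is sharp. Finally, we know no closed form for $\gamma_*$.

\appendix
\section*{A. The Extremal Problem}
We solve \eqref{gs} through an obstacle problem of the type used for weighted Hele-Shaw flow \cite{HS}. Its geometry is controlled by the classical reflection method; see \cite{GS} for that method in a related setting. Decimal constants below come from evaluating elementary functions at the stated points.

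\begin{lem}\label{l1}
Let $F$ be bounded and analytic on $\D$, with real coefficients, $F(0)=0$ and $R=F'(0)>0$. Suppose that $F(\zeta)/\zeta$ and $1+F$ have no zeros. Write
\[
K(\zeta)=\log\frac{R\zeta\,(1+F(\zeta))}{F(\zeta)}=\sum_{j\ge1}k_j(R\zeta)^j,
\]
and let $\varphi$ be the fundamental solution of $\dot\varphi(t)=-\sum_jk_j\varphi(t-j)$. Then
\begin{equation}\label{energy}
\langle u\circ F\rangle=\int_0^\infty R^{2t}\varphi(t)^2\,dt .
\end{equation}
If $R\le1$, then $\langle u\circ F\rangle\ge1.32+2.31\log R$.
\end{lem}

\begin{proof}
The bounded analytic functions $\Psi_\theta=(1+F)e^{-\theta K}$, $0\le\theta\le1$, satisfy $\partial_\theta\Psi_\theta=-K\Psi_\theta$ and $\Psi_0=1+R\zeta\Psi_1$. Comparing coefficients gives $\Psi_\theta=\sum_{j\ge0}\varphi(j+\theta)(R\zeta)^j$. On the circle, $R^{2\theta}|\Psi_\theta|^2=|F|^{2\theta}|1+F|^{2-2\theta}$. Parseval's identity yields \eqref{energy}.

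Put $k=k_1$, $p=-k_1-k_2$ and $I_j=\int_j^{j+1}\varphi^2$. We have $\varphi=1$ on $[0,1]$ and, for some $p'\in\R$,
\begin{gather*}
\varphi(1+\theta)=1-k\theta,\qquad \varphi(2+\theta)=1-k+p\theta+\tfrac12k^2\theta^2,\\
\varphi(3+\theta)=\big(1-k+p+\tfrac12k^2\big)+p'\theta-\big(kp+\tfrac12k^2\big)\theta^2-\tfrac16k^3\theta^3 .
\end{gather*}
Let $e=p-\frac32(k-1)+\frac38k^2$. We compute $I_1$ and $I_2$, and we bound $I_3$ by testing against the unit vector $2-3\theta$ of $L^2[0,1]$, which is orthogonal to $\theta$:
\[
I_1=1-k+\frac{k^2}3,\qquad I_2=\frac{(k-1)^2}4+\frac{(k-1)k^2}{24}+\frac{k^4}{320}+\frac{e^2}3,\qquad I_3\ge\Big(\Theta+\frac{6+k}{12}\,e\Big)^2,
\]
where $\Theta=-\frac14+\frac k8+\frac{11k^2}{48}-\frac{7k^3}{480}$.

We claim that $I_1+I_2+I_3\ge0.32$. For $k\le1$ we have $I_1\ge1/3$, and for $k\ge3/2$ we have $I_1+I_2>0.35$. For $k=1+h$ with $0\le h\le1/2$, we have $\Theta\ge0.089+0.53h$. The two terms containing $e$ add up to at least $\Theta^2/\big(1+(6+k)^2/48\big)\ge\Theta^2/2.2$. Hence
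\[
I_1+I_2+I_3\ge0.34-0.237h+0.79h^2>0.32 .
\]

Finally, $\int_0^s(1-k\theta)^2d\theta\ge s/4$ for all $s\ge 0$. So the primitive of $\varphi^2-\frac14 1_{[1,2]}$ starting at $1$ is nonnegative on $[1,4]$, and it is at least $0.07$ at $4$. For $R\le1$, integration by parts and $R^{2t}\ge1+2t\log R$ give
\[
\langle u\circ F\rangle\ge\int_0^1R^{2t}dt+\frac14\int_1^2R^{2t}dt+0.07R^8\ge1.32+2.31\log R.\qedhere
\]
\end{proof}

Define $g_\lambda(z)=u(z)-\lambda\log|z|$.

\begin{lem}\label{l2}
Let $0<\lambda\le2.48$, and let $|z_0|\ge2$ or $z_0\in(-\infty,-1]$. Then $g_\lambda$ has a subharmonic minorant on $\C$ that equals $g_\lambda$ at $z_0$.
\end{lem}

\begin{proof}
Since $\log|z|$ is subharmonic, we may assume $\lambda=2.48$. By \eqref{u}, $u$ is a convex increasing function of $(\log|z|,\log|1+z|)$. If $|z_0|\ge2$, the tangent plane at $z_0$ has slope at least $2\int_0^1\theta4^\theta d\theta>2.6$ in $\log|z|$. Subtracting $\lambda\log|z|$ from this plane gives the minorant.

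We now build one minorant that touches along the whole ray. Put
\[
A=|1+z|^2,\quad B=|z|^2,\quad \nu=A/B=e^{-2\ell},\quad \Lambda(\nu)=\int_0^1\nu^\theta d\theta,\quad W=\tfrac14|z(z+3)|^2=\tfrac14B\big(6-(2-3\nu)B\big),
\]
and $E=u-\frac54\log W=B\Lambda(\nu)-\frac54\log W$.

\smallskip\noindent{\it Step 1: the values of $E$ on the ray near $-1$.} With $y=e^{-\ell}$ and $\ell\ge2$, these values are
\[
\chi_0(\ell)=\frac{1+y}{2\ell(1-y)}-\frac52\log\frac{1-3y/2}{(1-y)^2}
=\frac1{2\ell}+\sum_{j\ge1}\Big(\frac1\ell+\frac52\cdot\frac{(3/2)^j-2}{j}\Big)e^{-j\ell}.
\]
The terms with $j\ge2$ are convex, so $\ell^3e^\ell\chi_0''\ge e^\ell+\ell^2+2\ell+2-\frac54\ell^3$. For $\ell\le3$ the right side is at least $(0.74+0.62-1.25)\ell^3>0$. For $\ell=4+x$ with $x\ge-1$, use $e^\ell\ge54.5\,(1+x+x^2/2+x^3/6)$. The right side is then at least
\[
\tfrac12+\tfrac92x+\tfrac{53}4x^2+\tfrac{47}6x^3=\tfrac12(1+x)(1+4x)^2+\tfrac54x^2-\tfrac16x^3 .
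\]
The first form is positive for $x\ge0$, and the second for $-1\le x\le0$. Thus $\chi_0$ is convex on $[2,\infty)$.

We have $\chi_0(3)=0.1228\ldots$ and $\beta:=-\chi_0'(3)=0.01954\ldots\in(\frac1{54},\frac1{50})$. Let $\chi=\chi_0$ for $\ell\ge3$, and $\chi=\chi_0(3)+\beta(3-\ell)$ for $\ell\le3$. Then $\chi$ is convex on $\R$, $\chi(+\infty)=0$, and
\begin{equation}\label{chi}
\chi(\ell)\le0.183+0.01\log\nu\qquad\text{for }\ell\le3 .
\end{equation}

\noindent{\it Step 2: $E\ge\chi(\ell)$ for all $z\neq0$.} There are four cases.

(a) $\nu\le1/81$. The triangle inequality gives $B\le(1-\sqrt\nu)^{-2}\le81/64$, with equality in the first bound on the ray. At fixed $\nu$,
\[
\partial_BE\le\Lambda\big(\tfrac1{81}\big)-\tfrac54\Big(\frac1B-\frac1{3-B}\Big)<0.225-0.266<0 .
\]
Hence $E\ge\chi_0(\ell)\ge\chi(\ell)$.

(b) $1/81\le\nu\le1/4$. Bound $\log W$ by its tangent at $9/8$, and bound $\log\nu$ in \eqref{chi} by its tangent at $1/16$. This gives
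\[
E-\chi\ge\tfrac5{18}(2-3\nu)B^2-\big(\tfrac53-\Lambda(\nu)\big)B+0.957-0.16\nu .
\]
The right side is concave in $\nu$, so only the endpoints need checking. There $\Lambda(1/81)>0.224$ and $\Lambda(1/4)>0.541$. The minima over $B$ exceed $0.955-0.9543$ and $0.917-0.9124$, respectively, and both are positive.

(c) $1/4\le\nu\le5$. Here $\chi<0.2$. With $s=\sqrt{AB}$ we have $u\ge s$ and $W=\frac34s^2+\frac32B-\frac12B^2$. If $s\ge3/4$, then $E\ge s-\frac54\log(\frac34s^2+\frac98)$. This function has critical points $1$ and $3/2$, so its minimum is at $3/4$ or $3/2$. Both values exceed $0.204$. If $s\le3/4$, then $B\le2s\le3/2$, so $W\le3s-\frac54s^2$. The tangent to $\log W$ at $3/2$ gives $E\ge\frac{25}{24}s^2-\frac32s+0.743\ge0.203$.

(d) $\nu\ge5$. Here $|z|<1$, $|1+z|<2$ and $|z+3|<4$. Therefore
\[
E-0.01\log\nu\ge\sqrt5\,B-1.24\log B-2.52\log2>0.22,
\]
where the middle expression is smallest at $B=1.24/\sqrt5$. Now apply \eqref{chi}.

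\smallskip\noindent{\it Step 3: the rest of the ray.} Let $H=\frac52\log(|z+3|/2)$ and $G=u-\frac52\log|z|-\chi(\ell)$. Step 2 says that $G\ge H$. Equality holds on $[-1-r_0,-1]$, where $r_0=1/(e^3-1)$. In the half-plane $\Pi=\{\re z\le-1-r_0\}$ we have $0<\ell\le3$, $B-A\ge1$ and
\[
G=u-(\tfrac52-\beta)\log|z|-\beta\log|1+z|+\text{const}.
\]
At $z=-1-r$ we have $u=(1+2r)/(2\ell)$ and
\[
\frac{d^2u}{dr^2}=\frac{2+4r-\ell}{2\ell^3r^2(1+r)^2}\ge-\frac1{54r^2}.
\]
Since $\beta>1/54$, the function $G$ is convex on $\Pi\cap\R$.

Next, the derivative of $G$ with respect to $(\operatorname{Im}z)^2$ is at least $(u^2-1.25A-0.01B)/(AB)$ on $\Pi$. With $\sigma=2\ell$,
\[
u^2\ge\frac{B-A}{\sigma^2}=A\,\frac{e^\sigma-1}{\sigma^2}=B\,\frac{1-e^{-\sigma}}{\sigma^2}.
\]
The factor multiplying $A$ is convex, with minimum $1.544\ldots$ near $\sigma=1.59$. The factor multiplying $B$ is decreasing. So $u^2\ge\max\{1.5A,\,0.1B\}$ for $\sigma\le3$, and $u^2\ge\max\{2.1A,\,0.027B\}$ for $3\le\sigma\le6$. In both cases $u^2\ge1.25A+0.01B$. Hence $G(z)\ge G(\re z)$ on $\Pi$.

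Let $H_1=\max\{H(z),G(\re z)\}$ on $\Pi$, and $H_1=H$ elsewhere. On $\partial\Pi$ we have $G(\re z)=H(-1-r_0)\le H(z)$, so $H_1$ is subharmonic by gluing. It satisfies $H_1\le G$, with equality on $(-\infty,-1]$.

The function $\chi(\ell)+0.02\log|z|$ is subharmonic too. Away from $0$ and $-1$, this holds because $\chi$ is convex and $\ell$ is harmonic. The point $-1$ is removable by continuity, and near $0$ we use $\beta<0.02$. Thus $H_1+\chi(\ell)+0.02\log|z|$ is the required minorant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $0<\lambda\le2.48$.

\smallskip\noindent{\it Step 1: the obstacle problem.} Let $v_\lambda$ be the supremum of all subharmonic minorants of $g_\lambda$. By the maximum principle, $v_\lambda\le9$ on $|z|\le2$. The upper regularization of $v_\lambda$ is again a minorant, so $v_\lambda$ is subharmonic. By Poisson modification, it is harmonic on the open set where $\psi_\lambda:=g_\lambda-v_\lambda$ is positive. This set contains $0$. By Lemma \ref{l2}, it lies in $\{|z|<2\}\setminus(-\infty,-1]$.

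To prove continuity, let $\omega$ be a modulus of continuity of $\min\{g_\lambda,25\}$ on $|z|\le4$, where this function dominates $v_\lambda$. For $|h|\le1$, the function $v_\lambda(\cdot+h)-\omega(|h|)$ lies below $g_\lambda$ on $|z|\le3$, and hence below $v_\lambda$ on $2\le|z|\le3$. By gluing and maximality it lies below $v_\lambda$ on all of $|z|\le3$. So $v_\lambda$ is continuous.

\smallskip\noindent{\it Step 2: there are no holes.} Use the coordinate $\kappa=\xi+i\eta=\log\frac{1+z}z$ on the cylinder $\C/2\pi i\mathbb Z$. The point $\kappa=0$ is $z=\infty$, where we set $\psi_\lambda=0$. The function $\theta\mapsto(1+z)e^{-\kappa\theta}$ on $[0,1]$ has Fourier coefficients $(\kappa+2\pi ij)^{-1}$ and squared norm $u$. Therefore $u=\sum_{j\in\mathbb Z}|\kappa+2\pi ij|^{-2}$, and for $\kappa\ne0$
\[
\rho:=\Delta_\kappa g_\lambda=4\sum_j|\kappa+2\pi ij|^{-4}=4\int_0^\infty se^{-s\xi^2}\sum_je^{-s(\eta+2\pi j)^2}ds .
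\]
This function is even in both variables, and $\partial_\xi\rho<0$ for $\xi>0$. Also $\partial_\eta\rho<0$ for $0<\eta<\pi$, because the periodized Gaussian has this property by Jacobi's product formula.

Let $\sigma$ be either the reflection $\eta\mapsto2c-\eta$ on $U=\{c<\eta<c+\pi\}$ with $0<c<\pi$, or the reflection $\xi\mapsto2c-\xi$ on $U=\{\xi>c\}$ with $c>0$. In both cases $\rho\circ\sigma\ge\rho$ on $U$. Where $f=\psi_\lambda\circ\sigma-\psi_\lambda$ is positive, $v_\lambda\circ\sigma$ is harmonic, and so $\Delta f\ge\rho\circ\sigma-\rho\ge0$. Moreover, $f=0$ on $\partial U$. At the ends of the cylinder $\limsup f\le0$, because $\psi_\lambda\to0$ as $\xi\to-\infty$ and $\psi_\lambda-\lambda\xi\to-v_\lambda(0)$ as $\xi\to+\infty$. The maximum principle gives $f\le0$ on $U$.

Thus $\psi_\lambda$, which is even in $\eta$, is nondecreasing in $\eta\in[0,\pi]$ and in $\xi\ge0$. It also vanishes on $\{\eta=0,\ \xi<0\}$, which is the ray $(-\infty,-1)$. Every zero of $\psi_\lambda$ can therefore be joined to $z=\infty$ through zeros: move to $\eta=0$, and then to $\xi=0$. Hence the component $\Omega_\lambda$ of $\{\psi_\lambda>0\}$ containing $z=0$ is simply connected.

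Let $F_\lambda:\D\to\Omega_\lambda$ be the conformal map with $F_\lambda(0)=0$ and $R_\lambda=F_\lambda'(0)>0$. Its coefficients are real by symmetry. Since $v_\lambda$ is harmonic in $\Omega_\lambda$ and equals $g_\lambda$ on the boundary,
\begin{equation}\label{dual}
v_\lambda(0)=\langle u\circ F_\lambda\rangle-\lambda\log R_\lambda .
\end{equation}

\noindent{\it Step 3: $R_\lambda$ is continuous in $\lambda$.} We first show that $\psi_\lambda(z_0)>0$ whenever $v_\lambda$ is harmonic near a point $z_0\notin(-\infty,-1]$. Suppose instead that $z_0$ is a zero. By symmetry and monotonicity, we may move it so that $0\le\eta<\pi$. If $\eta>0$, the nonnegative function $\partial_\eta\psi_\lambda$ vanishes at this point and has Laplacian $\partial_\eta\rho<0$, which is impossible. If $\eta=0$, then $\xi>0$, and the same argument applies to $\partial_\xi\psi_\lambda$.

The function $v_\lambda-v_{\lambda'}$ is subharmonic where $\psi_{\lambda'}>0$, and it is at most $(\lambda'-\lambda)\log|z|$ elsewhere. The zeros of $\psi_{\lambda'}$ stay away from $0$, locally uniformly in $\lambda'>0$. So if $\lambda_j\to\lambda$, then $v_{\lambda_j}\to v_\lambda$ uniformly on $|z|\le2$. Each compact subset of $\Omega_\lambda$ then eventually lies in $\Omega_{\lambda_j}$, which gives $\liminf R_{\lambda_j}\ge R_\lambda$.

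Conversely, by Hurwitz's theorem, any subsequential limit $F$ of the maps $F_{\lambda_j}$ is conformal and omits the ray. Also $v_\lambda\circ F$ is harmonic. The first paragraph of this step gives $F(\D)\subset\Omega_\lambda$, so $F'(0)\le R_\lambda$ by Schwarz's lemma.

\smallskip\noindent{\it Step 4: choice of $\lambda$.} For $R\ge1$, the binomial series gives
\[
\langle u(R\zeta)\rangle=\sum_{j\ge0}c_jR^{2-2j},\qquad c_j=\int_0^1\binom\theta j^2d\theta,\qquad (c_0,c_1,c_2,c_3)=\big(1,\tfrac13,\tfrac1{120},\tfrac2{945}\big).
\]
For $j\ge3$ we have $|\binom\theta j|\le\frac3j|\binom\theta3|$, so $\sum_{j\ge3}c_j<0.0076$. Taking $R=1$ gives $\gamma_*<1.35$. Taking $R^2=5/4$ and using the submean inequality gives
\[
v_{2.48}(0)\le1.595-1.24\log\tfrac54<1.32 .
\]
If $R_{2.48}\le1$, this contradicts \eqref{dual} and Lemma \ref{l1}. Hence $R_{2.48}>1$.

On the other hand, $v_\lambda(0)\le\max_{|z|=\lambda}g_\lambda\to0$ as $\lambda\to0$. If $R_\lambda\ge1$, then \eqref{energy}, \eqref{dual} and $R_\lambda\le2$ give $v_\lambda(0)\ge1-\lambda\log2$. So $R_\lambda<1$ for small $\lambda$, and there is $\lambda_*\in(0,2.48)$ with $R_{\lambda_*}=1$.

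Put $v=v_{\lambda_*}$ and $F_*=F_{\lambda_*}$. Every competitor $F$ in \eqref{gs} satisfies
\[
\langle u\circ F\rangle\ge\langle v\circ F\rangle+\lambda_*\big\langle\log|F/\zeta|\big\rangle\ge v(0)=\langle u\circ F_*\rangle .
\]
This proves (i) and (ii). Lemma \ref{l1} applied to $F_*$ gives $\gamma_*\ge1.32$.
\end{proof}

\section*{B. Proofs of the Network Results}
After rescaling time and state, we may take $\tau=b=1$. Let $d=n-1$, and let the columns of $Q$ be an orthonormal basis of $\mathbf 1_n^\perp$. Since $L=LQQ^T$, the process $Q^T\mathbf x_t$ solves a $d$-dimensional equation of the form \eqref{net} with gain $\tilde L=Q^TLQ$. If $\Phi(t,s)$ is its fundamental solution, then
\[
\J(t)=\frac1d\int_0^t\|\Phi(t,s)\|^2ds .
\]
When $L(t)=a(t)M_n$, we have $\Sigma_t=\mathbb E[x(t)^2]\,M_n$, where
\begin{equation}\label{sc}
dx(t)=-a(t)\,x(t-1)\,dt+dw_t .
\end{equation}
We write $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$.

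\begin{proof}[Proof of Proposition \ref{p1}]
Schur triangularization of $\tilde L$ gives $\|\Phi(t,0)\|^2\ge\sum_\mu|\varphi_\mu(t)|^2$. Here $\mu$ runs over the $d$ eigenvalues, and $\varphi_\mu$ is the fundamental solution of $\dot\varphi=-\mu\varphi(t-1)$. It suffices to show $\int_0^\infty|\varphi_\mu|^2\ge\gamma_0$.

If this integral is finite, then $s+\mu e^{-s}$ has no zero with $\re s\ge0$. So $\mu=re^{i\vartheta}$ lies in the classical stability region $0<r<\pi/2-|\vartheta|$. We adapt the computation of \cite{KM,SGM}. Let $c(s)=\int_0^\infty\varphi_\mu(t+s)\overline{\varphi_\mu(t)}\,dt$. On $[0,1]$ we have $c'(s)=-\mu\,\overline{c(1-s)}$, so $c''=-r^2c$ and
\[
c(1)=c(0)\cos r-e^{i\vartheta}\,\overline{c(1)}\sin r .
\]
Integrating the derivative of $|\varphi_\mu|^2$ gives $\re\big(e^{-i\vartheta}c(1)\big)=1/(2r)$. Take real parts of the display, before and after multiplying by $e^{-i\vartheta}$, and eliminate $\re c(1)$. The result is
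\[
c(0)=\frac{\cos r}{2r(\cos\vartheta-\sin r)}\ge\gamma_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $0<\delta<1/4$ and $h=\frac12+\delta$. Set $a=1/(2\delta)$ on the intervals $(jh-\delta,jh]$, and $a=0$ elsewhere. The $j$th pulse reads the times in $\big((j-2)h+\delta,(j-2)h+2\delta\big]$, and no feedback acts between $(j-2)h$ and these times. So $x_j=x(jh)$ satisfies
\[
x_j=x_{j-1}-\tfrac12x_{j-2}+(w_{jh}-w_{(j-1)h})+e_j,\qquad\|e_j\|_2\le\sqrt\delta .
\]
The characteristic roots are $(1\pm i)/2$, so the schedule is stabilizing. The impulse response $1,1,\frac12,0,-\frac14,\dots$ has sum of squares $12/5$. Thus $\mathbb Ex_j^2\le\frac65+O(\sqrt\delta)$, uniformly in $j$.

During the idle time $1/2$ after each pulse, the variance grows with slope one. During the pulses it is bounded independently of $\delta$. The time average is therefore at most $\frac65+\frac14+O(\sqrt\delta)$.
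\end{proof}

\begin{lem}\label{l3}
Let $Z$ be a complex square matrix with eigenvalues $z_j$, counted with multiplicity. Let $Y(\theta)$, $0\le\theta\le1$, be a continuous family of invertible matrices of the same size. Then
\[
\int_0^1\!\!\int_0^1\big\|Y(\theta)\big(Z+1_{\theta>\eta}I\big)Y(\eta)^{-1}\big\|^2d\theta\,d\eta\ \ge\ \sum_ju(z_j).
\]
\end{lem}

\begin{proof}
By a unitary change of basis, we may assume that $Z$ is upper triangular. By the QR factorization and unitary invariance of the norm, we may also assume that each $Y(\theta)$ is upper triangular, with positive diagonal entries $r_j(\theta)$. Keep only the diagonal entries of the integrand, and substitute $\theta=\eta+s$ modulo $1$.

For fixed $s$, the function $\log\big(r_j(\theta)/r_j(\eta)\big)$ has mean zero in $\eta$, and $\theta>\eta$ on a set of measure $1-s$. Jensen's inequality gives
\[
\int_0^1\frac{r_j(\theta)^2}{r_j(\eta)^2}\,|z_j+1_{\theta>\eta}|^2\,d\eta\ge|1+z_j|^{2-2s}|z_j|^{2s}.
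\]
Integrate over $s$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\mathcal E=d\,T\,\overline\J(T)$ and $N=\lfloor T\rfloor-1$. We may assume $\mathcal E\le2dT$. Each of
\[
\mathcal E_1=\int_{t_0}^{t_0+N}\|\Phi(t,t_0)\|^2dt,\qquad \mathcal E_2=\int_{t_0}^{t_0+N}\|\Phi(t_0+N,s)\|^2ds
\]
has mean at most $\mathcal E$ over $t_0\in[0,1]$. Choose $t_0$ with $\mathcal E_1+\mathcal E_2\le2\mathcal E$, so that $\mathcal E_1\mathcal E_2\le\mathcal E^2$. Move the origin of time to $t_0$.

We use the lifting familiar from sampled-data control \cite{BP}. Consider $\dot{\mathbf x}=-\tilde L(t)\mathbf x(t-1)+\mathbf f(t)$ on $[0,N]$, with $\mathbf x(0)=\mathbf x_0$ and $\mathbf x=0$ before time $0$. Stack $\mathbf x(\theta),\dots,\mathbf x(N-1+\theta)$ into $X(\theta)$, and stack $\mathbf f$ into $f(\theta)$ likewise. Then
\[
X'=-\mathcal A(\theta)X+f,\qquad X(0)=SX(1)+E_1\mathbf x_0 .
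\]
Here $\mathcal A$ is strictly block lower triangular, $S$ is the downward block shift, and $E_j$ is the $j$th block column of $I_{Nd}$.

Let $Y'=-\mathcal AY$ with $Y(0)=I$, and put $Y_1=Y(1)$ and $P=(I-SY_1)^{-1}$. These matrices are block lower triangular with identity diagonal blocks. Variation of constants gives
\[
X(\theta)=Y(\theta)PE_1\mathbf x_0+\int_0^1Y(\theta)\big(P-I+1_{\theta>\eta}I\big)Y(\eta)^{-1}f(\eta)\,d\eta .
\]
Write $t=j+\theta$ and $s=k+\eta$. The kernel in this formula has blocks $\Phi(t,s)$. The matrix $Y(\theta)PE_1$ has blocks $\Phi(t,0)$, and $E_N^TY_1PY(\eta)^{-1}$ has blocks $\Phi(N,s)$.

The matrix $P-I$ is nilpotent, so Lemma \ref{l3} says nothing about it. We create a spectrum by feeding the end of the window back to its beginning. For $\zeta\in\C$, set
\[
Z(\zeta)=P-I+\zeta PE_1E_N^TY_1P=P\big[S+\zeta E_1E_N^TY_1PY_1^{-1}\big]Y_1 .
\]
The first block row of the bracket ends in $\zeta I_d$, and its other block rows are $E_1^T,\dots,E_{N-1}^T$. Hence $|\det Z(\zeta)|=|\zeta|^d$. Let $z_j(\zeta)$ be the $Nd$ eigenvalues. Lemma \ref{l3} and Theorem \ref{t1}(ii) give
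\[
\int_0^N\!\!\int_0^N\big\|\Phi(t,s)+\zeta\,\Phi(t,0)\Phi(N,s)\big\|^2dt\,ds\ \ge\ \sum_jv\big(z_j(\zeta)\big)+\lambda_*d\log|\zeta| .
\]
The sum on the right is continuous in $\zeta$. Outside a finite set, the eigenvalues are locally analytic functions of $\zeta$. So the sum is subharmonic on $\C$, and its value at $0$ is $Nd\gamma_*$.

Average over the circle $|\zeta|=1/\mathcal E$. The cross term on the left vanishes, and we obtain
\[
\mathcal E+1\ \ge\ \mathcal E+\mathcal E^{-2}\mathcal E_1\mathcal E_2\ \ge\ Nd\gamma_*-\lambda_*d\log\mathcal E .
\]
Now use $N\ge T-2$, $\mathcal E\le2dT$, $\lambda_*<5/2$ and $2\gamma_*+1<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
{\it Step 1: a controller with finitely many delays.} By Theorem \ref{t1}(i), the function $K_*=\log\big(\zeta(1+F_*)/F_*\big)$ is analytic in $\D$, has real coefficients and vanishes at $0$. To any such function $K$ associate $F_K=\zeta e^{-K}/(1-\zeta e^{-K})$. For $K(\zeta)=K_*(r\zeta)$ with $3/4<r<1$,
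\[
F_K(\zeta)=\frac{F_*(r\zeta)}{r-(1-r)F_*(r\zeta)} .
\]
Since $|F_*|<2$, this has no pole on $\overline\D$. As $r\to1$, it converges to $F_*$ boundedly and almost everywhere on the circle. Taking $r$ close to $1$ and truncating the Taylor series, we find a real polynomial $K=\sum_{j=1}^mk_j\zeta^j$, with $m\ge2$, such that $\zeta e^{-K}\ne1$ on $\overline\D$ and $\langle u\circ F_K\rangle<\gamma$.

A root of $s+K(e^{-s})$ with $\re s\ge0$ would give $\zeta e^{-K(\zeta)}=1$ at $\zeta=e^{-s}$. Hence the fundamental solution of $\dot\varphi=-\sum_jk_j\varphi(t-j)$ decays exponentially. By \eqref{energy}, $\int_0^\infty\varphi^2<\gamma$.

\smallskip\noindent{\it Step 2: the gain.} We generate the longer delays through iterated integrals of a fast gain, in the spirit of \cite{SL}. For a large integer $N$, let
\[
\delta=\frac1{N(m+1)+1},\qquad h=(m+1)\delta,\qquad \epsilon=h^{1/m}.
\]
Constants in $O(\cdot)$ below do not depend on $N$. Cut time into slots of length $\delta$, labeled cyclically by the types $0,\dots,m$. Let $\sigma\in[0,1)$ be the relative position of $t$ in its slot. If $t$ has type $i$, then $t-1$ has type $i-1$ modulo $m+1$ and the same $\sigma$.

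On slots of type $i$ set $a(t)=\alpha_i(\sigma)/\delta$, where $\alpha_0=0$ and $\alpha_1,\dots,\alpha_m$ are polynomials. Define
\[
P_{i,0}=1,\qquad P_{i,j}(\sigma)=\int_0^\sigma P_{i,j-1}\,\alpha_{i-j+1}\quad(1\le j\le i),\qquad P_{i,j}=0\quad(j>i).
\]
We claim that the polynomials can be chosen of size $O(\epsilon)$ with
\begin{equation}\label{mom}
P_{i,j}(1)=0\quad(1\le j<i),\qquad P_{i,i}(1)=hk_i\quad(1\le i\le m).
\end{equation}
The family $\mathcal P_l=\{P_{i,i-l}~|~l\le i\le m\}$ depends only on $\alpha_{l+1},\dots,\alpha_m$. The family $\mathcal P_{l-1}$ consists of $1$ and the primitives of $\alpha_lP$ for $P\in\mathcal P_l$. So it is linearly independent whenever $\mathcal P_l$ is independent and $\alpha_l\ne0$.

For $l=m,\dots,2$ in turn, let $\alpha_l$ be $\epsilon$ times a fixed nonzero polynomial orthogonal to $\mathcal P_l$ in $L^2[0,1]$. This gives the first condition in \eqref{mom}. The members $P_{i,i-1}$ of $\mathcal P_1$ are $\epsilon^{i-1}$ times fixed independent polynomials. If $\pi_1,\dots,\pi_m$ is a dual basis of the latter, then $\alpha_1=\sum_ihk_i\epsilon^{1-i}\pi_i=O(\epsilon)$ gives the second condition.

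\smallskip\noindent{\it Step 3: a change of variable.} Let $\hat p_j(t)=P_{i,j}(\sigma)$ on slots of type $i$. Inside the slots,
\[
\tfrac{d}{dt}\hat p_j(t)=\hat p_{j-1}(t)\,a(t-j+1)\quad(1\le j\le m),\qquad \hat p_m(t)\,a(t-m)=0 .
\]
By \eqref{mom}, the only jumps of $\hat p_j$ have size $-hk_j$ and occur at the ends of the slots of type $j$. Let $s_j=O(h)$ be an $h$-periodic sawtooth with slope $-k_j$ and the opposite jumps. Then $p_j=\hat p_j+s_j$ is continuous, $p_j=O(\epsilon)$, and $s_j(t)a(t-j)=O(\epsilon)$.

Let $x$ solve \eqref{sc}, with $x=w=0$ at negative times, and put $y(t)=x(t)+\sum_{j=1}^mp_j(t)x(t-j)$. The large terms telescope:
\[
dy(t)=-\sum_{j=1}^m\big[k_jx(t-j)+s_j(t)a(t-j)x(t-j-1)\big]dt+dw_t+\sum_{j=1}^mp_j(t)\,dw_{t-j}.
\]
The drift equals $-\sum_jk_jy(t-j)$ plus a combination of $x(t-1),\dots,x(t-2m)$ with coefficients $O(\epsilon)$. Variation of constants with the kernel $\varphi$ therefore gives
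\[
\Big\|x(t)-\int_0^t\varphi(t-s)\,dw_s\Big\|_2\le c\,\epsilon\Big(1+\sup_{s\le t}\|x(s)\|_2\Big),
\]
where $c$ does not depend on $N$ or $t$. For large $N$ we can absorb the supremum, and we obtain $\sup_t\mathbb Ex(t)^2\le\int_0^\infty\varphi^2+O(\epsilon)<\gamma$.

Without noise, and with an arbitrary initial function, the same equation for $y$ holds for $t\ge2m$. Repeat the estimate with the weight $e^{\nu t}$, where $\nu>0$ is smaller than the decay rate of $\varphi$. This shows that the schedule is stabilizing for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The assumptions on $C$ give $\frac1q\sum_i\mathbf c_i^T\Sigma_t\mathbf c_i=\|\mathbf c_1\|^2\J(t)$. The lower bounds follow from Theorem \ref{t2} and Proposition \ref{p1}. The upper bounds follow from Theorem \ref{t3} and from $L=rM_n$, with $r$ the minimizer in \eqref{g0}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
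Let $\|\mathbf c\|=1$, and put $g(t,r)=1-\int_{t-r}^t\mathbf c^TL(s)\mathbf c\,ds$. We have $\Phi(t,s)=I$ for $0\le t-s\le1$, and $\Phi(t,s)=I-\int_{s+1}^t\tilde L$ for $1\le t-s\le2$. Hence
\[
\mathbf c^T\Sigma_t\mathbf c\ge1+\int_0^1g(t,r)^2dr\qquad(t\ge2).
\]
Let $T\ge4$. Integrate the identity $g(t,r_1)+g(t-r_1,r_2)-g(t,r_1+r_2)=1$ over $t\in[3,T]$ and over $r_1,r_2\ge0$ with $r_1+r_2\le1$. This gives $\int_2^T\!\int_0^1\omega g\,dr\,dt=(T-3)/2$, where the weight $\omega$ satisfies $|\omega|\le2$ and equals $2-3r$ for $3\le t\le T-1$. By the Cauchy--Schwarz inequality,
\[
\int_2^T\!\!\int_0^1g^2\,dr\,dt\ge\frac{(T-3)^2}{4(T+4)}.
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\end{document}
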